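# Counterfactual Policy Sampling for Offline Multi-agent Reinforcement Learning with Arbitrarily Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $n$ agents has exponentially many joint actions, and an offline dataset contains almost none of them. Counterfactual Conservative Q-Learning (CFCQL) uses a penalty that does not grow with $n$, but its guarantees contain a sampling error that does. We propose Counterfactual Policy Sampling (CFPS) and prove a safe policy improvement theorem whose entire error is independent of $n$. The theorem uses the same per-agent coverage assumption, allows arbitrary rewards and transitions, and needs no knowledge of the behavior policy. When the behavior Q function has the monotone form used by QMIX, CFPS also matches the one-step improvement of every covered product policy, again with an error independent of $n$. In one-state games with $N$ samples, its expected regret against policies within distance $B$ of the behavior policy is $N^{-1/2}e^{B\sqrt{\log N}}$ up to powers of $\log N$. We prove that this rate is minimax optimal. We extend the regret guarantee to discounted games under a uniform form of monotonicity, and show that neither monotonicity condition can be dropped.

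## 1 Introduction

Offline reinforcement learning (RL) improves a policy from logged data alone. Since the result cannot be tested before deployment, one asks for *safe policy improvement*. The learned policy should be at most slightly worse than the behavior policy, and better when the data allow it.

In cooperative multi-agent RL (MARL), the central question is how such a guarantee depends on the number of agents $n$. Shao et al. [1] introduced CFCQL and showed that its regularization cost is independent of $n$. Their bounds also contain a sampling error imported from single-agent theory. We show that this error cannot be small until the dataset is exponentially large in $n$. Other analyses obtain polynomial dependence on $n$ through coverage conditions [4] or structural assumptions [6]. To our knowledge, no existing result guarantees improvement from a dataset whose size stays fixed while the team grows without bound.

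This paper gives such a guarantee. The usual approach estimates the values of candidate policies, which is impossible in this regime. Our algorithm, CFPS, instead *samples* from a good policy without estimating it. Each agent's learned policy is noisy, but the noise is arranged to cancel in the joint action distribution.

Our contributions are the following. (1) We prove a safe policy improvement theorem for arbitrary cooperative games with error $\tilde O(N^{-1/2})$ and no dependence on $n$, not even logarithmic. (2) For monotone games we prove bounds against all covered product policies, again independent of $n$. (3) We determine the minimax rate in one-state monotone games up to logarithmic factors, and give lower bounds that justify the assumptions.

## 2 Related Works

**Offline RL.** Safe improvement bounds are known for baseline bootstrapping [9] and Conservative Q-Learning (CQL) [2]. Pessimistic algorithms compete with every covered policy [10, 11], at a cost that grows with the size of the model or of the function classes. Like one-step RL [12], our method improves against the Q function of the behavior policy.

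**MARL.** QMIX [3], the discrete-action backbone of CFCQL, represents the team Q function as a monotone function of local utilities. Counterfactual values go back to COMA [13]. With exact values, simultaneous multiplicative updates improve a common payoff by the inequality of Baum and Eagon [14]. The population part of Theorem 4.3 is of this kind, and its new content is the sampling error.

**Offline MARL.** Cui and Du [4] learn equilibria under unilateral coverage. Their sample size scales with $\sum_i|A_i|$, or with the log covering number of a given policy class. Zhang et al. [5] allow general function classes and pay for their size. Zhan et al. [6] are closest to us in assuming product behavior policies and per-agent coverage. They require low interaction rank, and their bounds are polynomial in $n$ with a degree that grows with the rank. Chen and Zhang [7] obtain fast rates for regularized potential games, with a factor exponential in $n$ at fixed regularization. These four works target equilibria, whereas we follow [1] in targeting the team return. Bianchi et al. [8] study multi-agent safe improvement with factored transitions and values.

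**Probabilistic tools.** Lemma A.1 is a Poissonized relative of the dimension-free local limit theorem of Lanconelli and Stan [16]. The principle that first-order influences control a monotone function under small perturbations comes from Benjamini, Kalai and Schramm [17]; see also [18]. The algorithm uses the noisy Metropolis rule of Ceperley and Dewing [19], Gaussian cloning [20], and a variant of von Neumann's debiasing trick [21]. Sample amplification [23] is an earlier setting in which sampling is easier than learning.

## 3 Preliminary

### 3.1 MARL Symbols

A cooperative Markov game has a finite state set $S$, $n$ agents with a finite action set $A$ of size at least two, a possibly random team reward in $[0,1]$, and a discount $\gamma\in[0,1)$. As in the theorems of [1], policies are conditioned on the state. A *product policy* has the form $\pi(\mathbf a|s)=\prod_i\pi^i(a^i|s)$.

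Throughout, the behavior policy $\beta$ is a product policy satisfying the assumption of [1]:
$$\beta^i(b|s)\ge\epsilon\qquad\text{for all } i,s,b.$$
The learner knows $\epsilon$ but not $\beta$. For each $s$ it receives a set $\mathcal D(s)$ of $N$ tuples $(\mathbf a,r,s')$ with $\mathbf a\sim\beta(\cdot|s)$. All tuples are independent.

We write $\nu(f)$ for the mean of $f$ under $\nu$, $\operatorname{osc}f=\max f-\min f$, and $C$ for absolute constants. The coverage of a product policy at $s$ is measured by $\mathrm{KL}(\pi,s)=\mathrm{KL}(\pi(\cdot|s)\|\beta(\cdot|s))$ and by
$$\mathcal C_p(\pi,s)=\Big\|\frac{\pi(\cdot|s)}{\beta(\cdot|s)}\Big\|_{L^p(\beta(\cdot|s))},\qquad B(\pi,s)^2=\sum_i\max_b\Big(\frac{\pi^i(b|s)}{\beta^i(b|s)}-1\Big)^2 .$$
The divergence in [1, 2] is $D_{CQL}=\mathcal C_2^2-1$. Since $1+D_{CQL}$ is multiplicative over agents, $\epsilon B^2\le D_{CQL}\le e^{B^2}-1$. So for fixed $\epsilon$, bounded $B$ is the same as bounded $D_{CQL}$. This allows a few agents to change arbitrarily, and it allows all agents to change by $O(n^{-1/2})$.

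### 3.2 Value Functions in MARL

Let $Q^\pi$, $V^\pi$, $J(\pi)$ and $d^\pi$ be the action value, state value, return and normalized discounted state distribution of $\pi$. Write $Q(s,\pi)=\mathbb E_{\mathbf a\sim\pi(\cdot|s)}Q(s,\mathbf a)$. The performance difference lemma [15] states that
$$J(\pi)-J(\nu)=\frac1{1-\gamma}\mathbb E_{s\sim d^\pi}\big[Q^\nu(s,\pi)-V^\nu(s)\big].\tag{1}$$
The normalized behavior value and the counterfactual values are
$$f_s(\mathbf a)=(1-\gamma)Q^\beta(s,\mathbf a)\in[0,1],\qquad q^i_s(b)=\mathbb E_{\mathbf a^{-i}\sim\beta^{-i}(\cdot|s)}f_s(b,\mathbf a^{-i}).$$

A game is **monotone** if for every $s$ there are total orders on $A$, one per agent, in which $Q^\beta(s,\cdot)$ is nondecreasing. Equivalently, $Q^\beta$ has the QMIX form with an arbitrary monotone mixer. The orders are unknown, and all $n$ agents may interact.

A game is **uniformly monotone** if the same orders work for the Q functions of all deterministic stationary policies. An example is a task in which actions affect the dynamics only through a survival probability, and both mean reward and survival are nondecreasing in the same orders.

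### 3.3 Counterfactual Conservative Q-Learning

The CFCQL policy $\pi^*_{CF}$ maximizes the return in the empirical model $\hat M$, with a per-step penalty $\alpha\sum_i\lambda_iD_{CQL}(\pi^i,\beta^i)$, where $\sum_i\lambda_i=1$. With $\pi^*$ an optimal policy, Theorem 4.3 of [1] gives
$$J(\pi^*_{CF})\ge J(\pi^*)-\frac{\alpha}{1-\gamma}\Big(\frac1\epsilon-1\Big)-\text{sampling error}.\tag{2}$$
Their Theorem 4.4 gives the corresponding safe improvement bound $J(\pi^*_{CF})\ge J(\beta)-\zeta^{CF}$. Both take their sampling terms from the single-agent analysis of [2], whose action set becomes $A^n$ here.

## 4 Proposed Method

Section 4.1 shows which part of (2) cannot be made independent of $n$. Section 4.2 introduces the policy we want to sample from. Section 4.3 states the guarantees, and Section 4.4 gives the algorithm. All proofs are in Appendix A.

### 4.1 Sampling Error in Offline MARL

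Consider a game with one state, $\gamma=0$, $A=\{\pm1\}$ and uniform $\beta$. The reward is 1 for one hidden joint action and 0 otherwise. This game is monotone.

**Theorem 4.1.** *For every learner, some choice of the hidden action gives $J(\pi^*)-\mathbb EJ(\hat\pi)\ge1-(N+1)2^{-n}$.*

Taking $\alpha$ small shows that the sampling error in (2) is close to 1 whenever $N\ll2^n$. A guarantee independent of $n$ must therefore replace $\pi^*$ by a benchmark that the data cover.

### 4.2 Counterfactual Boltzmann Policy

For $\eta>0$, define the product policy $\mu$ by
$$\mu^i(b|s)\propto\beta^i(b|s)\exp\big(\eta\,q^i_s(b)\big).\tag{3}$$
This is the Boltzmann policy of [1, Section 4.4], with $\beta^i$ replacing the uniform reference distribution. The parameter $1/\eta$ plays the role of $\alpha$.

One could insert estimates of $\beta^i$ and $q^i_s$ into (3). The normalization is nonlinear, so each agent generally acquires a small bias, and a large team can amplify these biases. CFPS avoids this by producing a joint action whose distribution is close to $\mu$, however large $n$ is.

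### 4.3 Counterfactual Policy Sampling

Set
$$L=\Big\lceil\frac{10}\epsilon\log\frac N\epsilon\Big\rceil,\qquad T=\Big\lfloor\frac{(1-\gamma)N}{3L}\Big\rfloor,\qquad \eta_{\max}=\sqrt{\frac T{8L^3}} .$$
We assume $T\ge1$ and $0<\eta\le\eta_{\max}$. Let $\hat\pi$ be the stationary product policy returned by Algorithm 1.

**Theorem 4.2 (Sampling error).** *In every game and for every $n$, the following hold.*

*(a) For every $s$, $\ \mathrm{TV}\big(\mathbb E\hat\pi(\cdot|s),\mu(\cdot|s)\big)\le C/\sqrt T$.*

*(b) With probability at least $1-\delta$,*
$$|J(\hat\pi)-J(\mu)|\le\zeta:=\frac{C(1+\eta L^{3/2})}{(1-\gamma)^2}\sqrt{\frac{\log(2|S|/\delta)}T}.$$

*(c) Let $H=\lceil\log N/(1-\gamma)\rceil$. Given $HN$ tuples per state, run CFPS independently on $H$ disjoint folds, and let $\tilde\pi$ use the output of fold $t\bmod H$ at time $t$. Then*
$$|\mathbb EJ(\tilde\pi)-J(\mu)|\le\bar\zeta:=\frac{C}{(1-\gamma)^2\sqrt T}.$$

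The first consequence needs no structure in the rewards or transitions.

**Theorem 4.3 (Safe policy improvement).** *If also $\eta\le1/2$, then in every game, with probability at least $1-\delta$,*
$$J(\hat\pi)\ge J(\beta)+\frac{\eta}{3(1-\gamma)^2}\,\mathbb E_{s\sim d^\mu}\sum_{i=1}^n\operatorname{Var}_{\beta^i(\cdot|s)}(q^i_s)-\zeta .$$

The error $\zeta$ is $\tilde O(N^{-1/2})$, with polynomial dependence on $1/\epsilon$ and $1/(1-\gamma)$ and none on $n$. The gain is summed over the agents. By Cauchy–Schwarz,
$$\eta\operatorname{Var}_{\beta^i}(q^i_s)\ge\pi^i(q^i_s)-\beta^i(q^i_s)-\frac{1}{4\eta}D_{CQL}(\pi^i,\beta^i)\qquad\text{for every }\pi^i.$$
The team therefore collects a third of all the agents' regularized counterfactual gains at once.

In monotone games, CFPS also competes with joint deviations. Define
$$\mathcal E(\pi,s)=\inf_{p>1}\ 3\big(1+\mathrm{KL}(\pi,s)\big)\,\mathcal C_p(\pi,s)\,\epsilon^{-1/p}\,\eta^{-(1-1/p)} .$$

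**Theorem 4.4 (Competing with covered policies).** *With probability at least $1-\delta$, the following hold simultaneously for all product policies $\pi$.*

*(a) If the game is monotone, then*
$$J(\hat\pi)\ge J(\beta)+\frac1{1-\gamma}\mathbb E_{s\sim d^\mu}\Big[\Big(Q^\beta(s,\pi)-V^\beta(s)-\frac{\mathcal E(\pi,s)}{1-\gamma}\Big)_+\Big]-\zeta .$$

*(b) If the game is uniformly monotone, then for every $p>1$,*
$$J(\hat\pi)\ge J(\pi)-\frac1{(1-\gamma)^2}\Big(\frac{1+\gamma}{1-\gamma}\Big)^{|S|}\Big(\prod_s\mathcal C_p(\pi,s)\Big)\max_s\mathcal E(\pi,s)^{1-1/p}-\zeta .$$

*Both bounds also hold for $\mathbb EJ(\tilde\pi)$, with $\bar\zeta$ in place of $\zeta$. Moreover, if $B(\pi,s)\le B$ and $2\log\eta>B^2>0$, then*
$$\mathcal C_p(\pi,s)\le e^{pB^2/2},\qquad \mathcal E(\pi,s)\le\frac{3(1+B^2)}{\epsilon\,\eta}\,e^{B\sqrt{2\log\eta}}.\tag{4}$$

For $\gamma=0$, part (a) is already a regret bound against $\pi$. Part (b) is the counterpart of (2) in discounted games. Fix $|S|$, $\gamma$, $\epsilon$ and $B$. Then $\eta=\eta_{\max}$ gives expected regret $N^{-1/2+o(1)}$, and $\eta=N^{1/4}$ gives regret $N^{-1/4+o(1)}$ with high probability. Both hold uniformly in $n$.

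The guarantee (2) can be kept as well. Its proof uses an event on which $|J(\pi)-J(\pi,\hat M)|\le u$ for all $\pi$. Output $\pi^*_{CF}$ if its empirical return exceeds that of $\hat\pi$ by at least $2u$, and output $\hat\pi$ otherwise. On that event, the output has return at least $\max\{J(\hat\pi),J(\pi^*_{CF})-4u\}$.

### 4.4 Practical Algorithm

Let $\omega=\frac{|A|}{|A|-1}\mathbb E\max_b\xi(b)$ for a standard Gaussian $\xi\in\mathbb R^A$. Then $\omega\ge1/2$, because two independent standard Gaussians already have expected maximum above $1/2$. Put $\rho=\eta L^{3/2}/(\omega T)$, so that
$$T\rho^2\le4\eta^2L^3/T\le1/2.\tag{5}$$
Split each $\mathcal D(s)$ into $T$ *blocks* of $L$ tuples, $L$ *proposal groups* of $T$ tuples, and a *reserve* of at least $N/3$ tuples.

**Algorithm 1 (CFPS).**

*Training at state $s$.* Begin with the reserves of all states unused.

1. **Label.** For each block $j$, start a rollout at its first tuple. At each tuple, stop with probability $1-\gamma$. Otherwise move to the next unused reserve tuple of the successor state. If the rollout stops at reward $r$, set $y_j=1$ with probability $r$ and $y_j=-1$ otherwise. If a reserve runs out, set $y_j=1$.
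2. **Encode.** For each block $j$ and agent $i$, draw a standard Gaussian $g^i_j\in\mathbb R^A$. Let $b$ be the agent's action in the first tuple, and let $c$ be the number of times it plays $b$ in the block. If the agent plays every action in the block, *mark* it with probability $1/c$. If it is marked, swap the largest coordinate of $g^i_j$ with coordinate $b$.
3. **Aggregate.** Draw $K=\min\{\mathrm{Poisson}(T/2),T\}$. Agent $i$ stores $K$ and $w^i=\rho\sum_{j\le K}y_jg^i_j$.

*Execution at state $s$ by agent $i$, with fresh private randomness.*

4. **Add noise.** Draw independent standard Gaussians $\xi_0,\dots,\xi_L\in\mathbb R^A$. Set
$$W^i=w^i+\sqrt{1-K\rho^2}\,\xi_0,\qquad Z_k=\frac{W^i}{\sqrt L}+\xi_k-\frac1L\sum_{l=1}^L\xi_l\quad(1\le k\le L).$$
5. **Decode.** Let $b_k$ be the agent's action in a uniformly chosen tuple of proposal group $k$. Start with $b=b_1$. For $k=2,\dots,L$, replace $b$ by $b_k$ with probability $\min\{1,e^{Z_k(b_k)-Z_k(b)-1}\}$. Play $b$.

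Training takes time linear in $n$, and the agents share only the labels and $K$. Execution is decentralized and takes $O(L|A|)$ operations per agent.

## 5 Hard Instances

We report no experiments. Instead we test the theorems against three families of games, all with binary actions and uniform $\beta$. The lower bounds apply to all learners, including those that know $\beta$ or output correlated policies.

### 5.1 Hidden Threshold

Fix $\epsilon\in(0,1/2]$ and $B>0$. Over monotone games with one state and $\gamma=0$, define
$$\mathfrak R(N)=\sup_n\ \inf_{\text{learner}}\ \sup_{\text{game},\,\beta}\Big[\sup_{B(\pi)\le B}J(\pi)-\mathbb EJ(\hat\pi)\Big].$$

**Theorem 5.1.** *There are $c_1,c_2>0$, depending only on $\epsilon$ and $B$, such that for all large $N$,*
$$c_1(\log N)^{-3/2}\,\frac{e^{B\sqrt{\log N}}}{\sqrt N}\ \le\ \mathfrak R(N)\ \le\ c_2(\log N)^2\,\frac{e^{B\sqrt{\log N}}}{\sqrt N}.$$
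*CFPS with $\eta=\eta_{\max}$ attains the upper bound without knowing $B$.*

Thus the factor $e^{B\sqrt{\log N}}$ is necessary, including the constant in its exponent.

### 5.2 Hidden Pair and Hidden Chain

**Theorem 5.2.** *In each of the following cases, for all sufficiently large $n$ and every learner, there are a game and a product policy $\pi$ with $\max_sD_{CQL}(\pi,\beta)(s)\le3$ and $J(\pi)-\mathbb EJ(\hat\pi)\ge1/16$.*

*(a) $N$ is arbitrary, and the game has one state and $\gamma=0$.*

*(b) $N$ is arbitrary, and the game is monotone with $|S|=7$ and $\gamma=5/6$.*

*(c) $N\le2^{h-2}$ for an integer $h\ge2$, and the game is uniformly monotone with $|S|=2h+3$ and $\gamma=1-1/(2h+2)$.*

By (a), monotonicity cannot be dropped from Theorem 4.4(a). By (b), uniformity cannot be dropped from Theorem 4.4(b). By (c), the exponential factor in Theorem 4.4(b) cannot be replaced by a polynomial in $|S|$ and $1/(1-\gamma)$.

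## 6 Discussion and Conclusion

### 6.1 Broader Impacts

The results concern large teams with short logs, such as vehicle fleets or warehouse robots. The proof of Theorem 5.2(b) shows that such logs may not reveal whether any improvement is possible, even when CFPS achieves one. Measuring the gain therefore requires new data.

### 6.2 Limitations

The guarantees are for CFPS and do not sharpen the analysis of CFCQL itself. They use a finite observed state, independent tuples at every state, and an exactly product behavior policy. We have not optimized the powers of $1/\epsilon$ and $1/(1-\gamma)$. The optimal regret rate is proved in expectation, and we do not know whether it is attainable with high probability.

### 6.3 Conclusion

Safe policy improvement in offline MARL is possible with a sample size independent of the number of agents. Under monotonicity, the same is true of competing with all covered product policies, and in one-state games the optimal rate is $N^{-1/2}e^{B\sqrt{\log N}}$ up to logarithmic factors. Extending these results to function approximation over states remains open.

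## A Detailed Proof

We use two elementary facts. Let $\nu$ be a product measure, let $f:A^n\to[0,1]$, and put $f_i(b)=\mathbb E_{\nu^{-i}}f(b,\mathbf a^{-i})$. The centered functions $f_i(a^i)$ are projections of $f$ onto mutually orthogonal subspaces. This gives the first bound below. The second follows by keeping only the two extreme values in the variance.
$$\sum_i\operatorname{Var}_{\nu^i}(f_i)\le\tfrac14,\qquad (\operatorname{osc}f_i)^2\le\tfrac2c\operatorname{Var}_{\nu^i}(f_i)\ \text{ if }\min_b\nu^i(b)\ge c.\tag{A.1}$$

### A.1 Proof of Theorem 4.1

Draw the hidden action uniformly. It occurs in the data with probability at most $N2^{-n}$. Otherwise the learner acts as it would on the same actions with all rewards zero. That output is independent of the hidden action, so it plays the hidden action with probability $2^{-n}$. ∎

### A.2 Proof of Theorem 4.2

Call $U$ *$v$-sub-Gaussian* if $\mathbb Ee^{\lambda(U-\mathbb EU)}\le e^{\lambda^2v/2}$ for all $\lambda$. Below, $\xi$ is an independent standard Gaussian vector.

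**Lemma A.1.** *Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with mean $m$ and density $1+h$ relative to $\mathcal N(0,I)$, where $h$ is odd and $|h|\le1$. Let $T\rho^2\le1/2$, let $K=\min\{\mathrm{Poisson}(T/2),T\}$ be independent of the $X_j$, and let $w=\rho\sum_{j\le K}X_j$. For measurable $\Gamma:\mathbb R^d\to[0,1]$ put $\Psi(x,k)=\mathbb E\,\Gamma(x+\sqrt{1-k\rho^2}\,\xi)$. Then*
$$\big|\mathbb E\Psi(w,K)-\Psi(T\rho m/2,\,0)\big|\le\frac1{4\sqrt T}+e^{-T/6},$$
*and $\Psi(w,K)$ is $CT\rho^2$-sub-Gaussian.*

*Proof.* Expand $h=h_1+h_3+\cdots$ by Hermite degree. Only odd degrees occur, $h_1(x)=m\cdot x$, and $|m|\le\|h\|_2\le1$.

Fix $k<T$, and put $v=1-k\rho^2$ and $\tau=\rho/\sqrt v\le T^{-1/2}$. By Mehler's formula, $\tau X_1+\sqrt{1-\tau^2}\,\xi$ has density $1+\sum_l\tau^lh_l$. Hence
$$\mathbb E\Psi(x+\rho X_1,k+1)-\Psi(x,k)=\mathbb E\Big[\Gamma(x+\sqrt v\,\xi)\sum_l\tau^lh_l(\xi)\Big].\tag{A.2}$$
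By differentiating the Gaussian density, the term $l=1$ equals $\rho\,m\cdot\nabla\Psi(x,k)$. The remaining sum has mean zero and $L^2$ norm at most $\tau^3$. Since $|\Gamma-\frac12|\le\frac12$,
$$\big|\mathbb E\Psi(x+\rho X_1,k+1)-\Psi(x,k)-\rho\,m\cdot\nabla\Psi(x,k)\big|\le\tfrac12T^{-3/2}.\tag{A.3}$$

Let $K_u$ be a Poisson process of rate one, and set
$$x_u=\rho\sum_{j\le K_u}X_j+(T/2-u)\rho m .$$
The expression in (A.3) is the generator of $(x_u,K_u)$ applied to $\Psi$. Stop at time $T/2$ or when $K_u$ reaches $T$, whichever comes first. By Dynkin's formula, the expected stopped value of $\Psi$ is within $1/(4\sqrt T)$ of $\Psi(T\rho m/2,0)$. The stopped state equals $(w,K)$ unless $K_{T/2}\ge T$, which has probability at most $(e/4)^{T/2}\le e^{-T/6}$. This proves the first claim.

For the second claim, note that $|\nabla\Psi(x,k)|\le1/(2\sqrt{1-k\rho^2})\le1$ for all $k\le T$. Given $K$, reveal the $X_j$ one at a time. Each Doob martingale increment is a centered $\rho$-Lipschitz function of $X_j$. The density of $X_j$ is at most 2, so Gaussian concentration makes the increment conditionally $C\rho^2$-sub-Gaussian. Thus $\Psi(w,K)$ is $CT\rho^2$-sub-Gaussian given $K$.

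By (A.2), the conditional mean changes by at most $\tau/2\le\rho$ when $K$ increases by one. Since $0\le K\le T$, Poisson tail bounds give $\mathbb P(|K-T/2|\ge x)\le2e^{-x^2/(2T)}$. So the conditional mean is $CT\rho^2$-sub-Gaussian as well. ∎

We now prove the theorem. Fix $s$ and omit it from the notation.

**Step 1: labels.** Extend every reserve to an infinite i.i.d. sequence. The rollouts are then independent rollouts of $\beta$. A block whose first joint action is $\mathbf a$ therefore satisfies $\mathbb E[y|\mathbf a]=2f(\mathbf a)-1$.

The actual algorithm differs from this ideal one only if a reserve runs out. In that case the first $\lceil N/3\rceil$ stopping coins contain fewer than $T$ stops. The expected number of stops is at least $LT\ge2T$, so this has probability at most $e^{-T/4}$. Steps 2–5 concern the ideal algorithm.

**Step 2: codes.** Consider one block. Let $\kappa_i$ be the probability that agent $i$ plays every action in it. Since $|A|\le1/\epsilon$,
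$$1-\kappa_i\le|A|e^{-\epsilon L}\le N^{-10}.$$
Given the agent's action counts, its first action is $b$ with probability $c_b/L$, where $c_b$ is the count of $b$. Therefore
$$\mathbb P(i\text{ is marked and its first action is }b)=\kappa_i/L\qquad\text{for every }b.$$

Swapping the largest coordinate into position $b$ produces a standard Gaussian conditioned on having its maximum at $b$. Given a mark, $b$ is uniform, so $g^i$ is standard Gaussian. Because $\beta$ is a product, the $g^i$ are independent. Hence $g=(g^i)_i$ is standard Gaussian in $\mathbb R^{n|A|}$.

Let $F(x)=\mathbb P(y=1|g=x)$. Then $X=yg$ has relative density $1+F(x)-F(-x)$, as Lemma A.1 requires.

Given that the first action of agent $i$ is $b$, the label has mean $2q^i(b)-1$ and is independent of the agent's mark and Gaussian draw. The code has mean $\omega(e_b-\mathbf 1/|A|)$ if marked, and mean zero otherwise. Let $\tilde q^i$ be $q^i$ minus its unweighted average. Summing over $b$, the mean $m=\mathbb EX$ satisfies
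$$m^i=\frac{2\kappa_i\omega}L\,\tilde q^i,\qquad\text{so}\qquad \frac{T\rho}2m^i=\kappa_i\sqrt L\,\theta^i\quad\text{with }\theta^i=\eta\tilde q^i .$$

**Step 3: the law of $W$.** By (5) and Lemma A.1, $W=(W^i)_i$ is within $C/\sqrt T$ in total variation of $\mathcal N(T\rho m/2,I)$. Also $|T\rho m/2|\le\sqrt T$, so
$$|T\rho m/2-\sqrt L\,\theta|\le\sqrt T\max_i(1/\kappa_i-1)\le2\sqrt T\,N^{-10}.$$
Hence $W$ is within $C/\sqrt T$ in total variation of $\mathcal N(\sqrt L\,\theta,I)$.

**Step 4: decoding.** Suppose that $W$ has exactly this Gaussian law. After averaging over the proposal groups, all proposals are independent of each other and of $W$, with laws $\beta^i$. So the agents act independently. For agent $i$, computing covariances shows that $Z_1,\dots,Z_L$ are i.i.d. $\mathcal N(\theta^i,I)$.

A proposal $b'\ne b$ is accepted with probability $\alpha_D$, where $D=\theta^i(b')-\theta^i(b)$,
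$$\alpha_D=\int\min(1,e^x)\,\varphi_D(x)\,dx,$$
and $\varphi_D$ is the density of $\mathcal N(D-1,2)$. Direct calculation gives $\varphi_D(x)=e^{D-x}\varphi_{-D}(-x)$, and hence $\alpha_D=e^D\alpha_{-D}$. The agent's transition kernel $P_i$ is therefore reversible with respect to $\mu^i$.

For $D\ge0$ we have $\alpha_D\ge\mathbb P(\mathcal N(-1,2)\ge0)>1/5$. So from any action, the chain is at a fixed maximizer of $\theta^i$ after one step with probability at least $\epsilon/5$. Thus $P_i$ is a mixture of a constant kernel, with weight $\epsilon/5$, and another kernel. By convexity and data processing, it contracts KL by the factor $1-\epsilon/5$.

Hoeffding's lemma gives $\mathrm{KL}(\beta^i\|\mu^i)\le\eta^2(\operatorname{osc}q^i)^2/8$. By (A.1) and $\eta^2\le N$,
$$\sum_i\mathrm{KL}(\beta^iP_i^{L-1}\|\mu^i)\le(1-\epsilon/5)^{L-1}\frac{\eta^2}{16\epsilon}\le2\Big(\frac\epsilon N\Big)^2\frac{\eta^2}{16\epsilon}\le\frac1N .$$
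Pinsker's inequality, together with Steps 1 and 3, proves (a).

**Step 5: concentration.** Fix $\phi:A^n\to[0,1]$. Let $\Gamma(W)$ be the expected value of $\phi$ when $W$ is decoded with fresh proposals from $\beta$. Define $\Psi$ as in Lemma A.1, and condition on $(w,K)$.

Execution selects a uniform index array $I\in\mathbb Z_T^{n\times L}$ into the proposal groups. Let $U_I\in[0,1]$ be the expected value of $\phi$ given the data and $I$. Then $\hat\pi(\phi)$ is the average over $I$ of
$$\frac1T\sum_{t\in\mathbb Z_T}U_{I+t},$$
where $I+t$ shifts every index by $t$. For fixed $I$, these $T$ terms use disjoint, independent entries of the data. They are therefore i.i.d. with mean $\Psi(w,K)$. As in Hoeffding's argument for U-statistics [22], Jensen's inequality and Hoeffding's lemma show that $\hat\pi(\phi)$ is conditionally $1/(4T)$-sub-Gaussian.

By Lemma A.1 and (5), $\hat\pi(\phi)$ is thus $C(1+\eta^2L^3)/T$-sub-Gaussian. By Steps 3 and 4, its mean is within $C/\sqrt T$ of $\mu(\phi)$.

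**Step 6: returns.** Apply Step 5 at each state to the nonrandom function $\phi=(1-\gamma)Q^\mu(s,\cdot)$. A union bound and (1) prove (b) when $|S|e^{-T/4}\le\delta/2$. Otherwise $\zeta\ge1/(1-\gamma)$ for $C\ge2$, and (b) is trivial.

For (c), the policy used at a time $t<H$ is independent of the trajectory up to that time. The first $H$ steps therefore have the same law as under the stationary joint policy $\mathbb E\hat\pi$. The later steps contribute at most $\gamma^H/(1-\gamma)\le1/(N(1-\gamma))$. Part (a) and (1) complete the proof. ∎

### A.3 Proof of Theorem 4.3

Fix $s$, and take all moments under $\beta$. Put $\phi_i=\mu^i/\beta^i-1$. It has mean zero, and it is a function of $q^i$ with slope in $[\eta e^{-\eta},\eta e^\eta]$. Define
$$x=\sum_i\|\phi_i\|_2^2,\qquad G=\sum_i\operatorname{Cov}(\phi_i,q^i),\qquad \Sigma=\sum_i\operatorname{Var}(q^i)\le\tfrac14 .$$
Write each covariance as $\frac12\mathbb E[(U-U')(V-V')]$, with $(U',V')$ an independent copy of $(U,V)$. The slope bounds then give
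$$G\ge\eta e^{-\eta}\Sigma,\qquad x\le\eta e^\eta G,\qquad x\le\eta^2e^{2\eta}\Sigma<1 .$$

The remainder $R=\prod_i(1+\phi_i)-1-\sum_i\phi_i$ has mean zero. By orthogonality, $\|R\|_2^2\le e^x-1-x\le x^2$. Therefore
$$\mu(f)-\beta(f)=G+\mathbb E\big[(f-\tfrac12)R\big]\ge G-\frac x2\ge\Big(1-\frac{\eta e^\eta}2\Big)\eta e^{-\eta}\Sigma\ge\frac\eta3\Sigma .$$
Now apply (1) and Theorem 4.2(b). ∎

### A.4 Proof of Theorem 4.4

Fix $s$. Label each agent's actions $1,\dots,|A|$ so that $f$ is nondecreasing, and let $U_k=\{k,\dots,|A|\}$. Then $q^i$ and $\mu^i/\beta^i$ are nondecreasing. In particular $\mu^i(U_k)\ge\beta^i(U_k)$, so $\mu(f)\ge\beta(f)$.

Define a product policy $\underline\pi$ and numbers $d_{ik}\ge0$ by
$$\underline\pi^i(U_k)=\min\{\pi^i(U_k),\mu^i(U_k)\},\qquad d_{ik}=\pi^i(U_k)-\underline\pi^i(U_k).$$
Each $\mu^i$ stochastically dominates $\underline\pi^i$, so $\mu(f)\ge\underline\pi(f)$.

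**Lemma A.2.** $\ \pi(f)-\underline\pi(f)\le\mathcal E(\pi,s)$.

*Proof.* Write $\mathrm{KL}=\mathrm{KL}(\pi,s)$ and define
$$G(\mathbf a)=\sum_i\sum_{k\ge2}d_{ik}\big[f(k,\mathbf a^{-i})-f(k-1,\mathbf a^{-i})\big]\ge0 .$$
Let $\nu_u=\prod_i\big((1-u)\underline\pi^i+u\pi^i\big)$. Differentiation and summation by parts give
$$\pi(f)-\underline\pi(f)=\int_0^1\nu_u(G)\,du.\tag{A.4}$$

**Step 1: $\beta(G)\le\mathrm{KL}/\eta$.** Fix $i$ and put
$$v=\sum_{k:\,d_{ik}>0}\big(q^i(k)-q^i(k-1)\big)\mathbf 1_{U_k}.$$
Agent $i$ contributes $\pi^i(v)-\mu^i(v)$ to $\beta(G)$. Both $v$ and $q^i-v$ are nondecreasing. Let $\mu'\propto\beta^ie^{\eta v}$. Since $\mu^i\propto\mu'e^{\eta(q^i-v)}$, Chebyshev's association inequality gives $\mu^i(v)\ge\mu'(v)$. By the Gibbs variational principle,
$$\eta\,\mu'(v)\ge\log\beta^i(e^{\eta v})\ge\eta\,\pi^i(v)-\mathrm{KL}(\pi^i\|\beta^i).$$
Summing over $i$ proves the claim.

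**Step 2: $\underline\pi$ is covered at least as well as $\pi$.** Fix $i$ and put $l=\underline\pi^i/\beta^i$. If $d_{ik}>0$, then $\underline\pi^i(U_k)=\mu^i(U_k)$. This implies $\underline\pi^i(k)\ge\mu^i(k)$ and $\underline\pi^i(k-1)\le\mu^i(k-1)$. Since $\mu^i/\beta^i$ is nondecreasing, $l(k)\ge l(k-1)$.

For any convex $\psi$ with right derivative $\psi'$, it follows that
$$\begin{aligned}\beta^i\big(\psi(\pi^i/\beta^i)\big)-\beta^i(\psi(l))&\ge\sum_k\psi'(l(k))\big(\pi^i(k)-\underline\pi^i(k)\big)\\&=\sum_{k\ge2}d_{ik}\big[\psi'(l(k))-\psi'(l(k-1))\big]\ge0 .\end{aligned}$$

Now fix $u$ and $p>1$. Let $\ell_i=\nu_u^i/\beta^i$, $\ell=\prod_i\ell_i$ and $t_i=\mathrm{TV}(\pi^i,\beta^i)$. By convexity, the comparison above also holds with $\ell_i$ in place of $l$. Taking $\psi(x)=x^p$ and $\psi(x)=(|x-1|-t_i/\epsilon)_+$ gives
$$\|\ell\|_{L^p(\beta)}\le\mathcal C_p(\pi,s),\qquad|\ell_i-1|\le t_i/\epsilon .$$

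**Step 3: a bound under a further tilt.** Let $\tilde\nu\propto\beta\ell^p$, which is a product measure, and put $\tilde f_i(b)=\mathbb E_{\tilde\nu^{-i}}f(b,\mathbf a^{-i})$. Since $\mu^i(U_k)\ge\beta^i(U_k)$, we have $d_{ik}\le t_i$. Each $\tilde f_i$ is nondecreasing, so
$$\tilde\nu(G)\le\sum_it_i\operatorname{osc}\tilde f_i .$$
Pinsker's inequality gives $\sum_it_i^2\le\mathrm{KL}/2$. We split the agents into two groups.

- If $t_i\le\epsilon/(4p)$, then $3/4\le\ell_i^p\le e^{1/4}$, so $\tilde\nu^i\ge\epsilon/2$. By (A.1) and Cauchy–Schwarz, these agents contribute at most $\sqrt{\mathrm{KL}/(2\epsilon)}$.
- The other agents satisfy $t_i\le4pt_i^2/\epsilon$, so they contribute at most $2p\,\mathrm{KL}/\epsilon$.

Hence $\tilde\nu(G)\le3p(1+\mathrm{KL})/\epsilon$.

**Step 4: interpolation.** Since $G\ge0$, Hölder's inequality gives
$$\nu_u(G)=\beta(G\ell)\le\beta(G)^{1-1/p}\beta(G\ell^p)^{1/p}=\beta(G)^{1-1/p}\,\|\ell\|_{L^p(\beta)}\,\tilde\nu(G)^{1/p}.$$
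Insert Steps 1–3, use $(3p)^{1/p}\le3$, and integrate in (A.4). ∎

**Part (a).** At every state we have shown $\mu(f_s)\ge\max\{\beta(f_s),\pi(f_s)-\mathcal E(\pi,s)\}$. Apply (1) and Theorem 4.2(b).

**Part (b).** For a stationary policy $\nu$ with state transition matrix $P^\nu$, let $\Delta(\nu)=\det(I-\gamma P^\nu)$. The eigenvalues of $P^\nu$ lie in the closed unit disc, so
$$(1-\gamma)^{|S|}\le\Delta(\nu)\le(1+\gamma)^{|S|}.$$
Draw a deterministic policy $\mathbf c\sim\nu$ by sampling $\mathbf c(s)\sim\nu(\cdot|s)$ independently over states. By Cramer's rule, $\Delta(\nu)$ and $\Delta(\nu)V^\nu(s')$ are determinants whose row $s$ is an average under $\nu(\cdot|s)$. Multilinearity of the determinant gives
$$\Delta(\nu)\,Q^\nu=\mathbb E_{\mathbf c\sim\nu}\big[\Delta(\mathbf c)\,Q^{\mathbf c}\big].\tag{A.5}$$
So every $Q^\nu$, including $Q^\beta$ and $Q^\pi$, is nondecreasing in the common orders. Define $\underline\pi$ using these orders, and put
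$$g_s(\nu)=(1-\gamma)\big[Q^\nu(s,\pi)-Q^\nu(s,\underline\pi)\big]\in[0,1].$$
Lemma A.2 says that $g_s(\beta)\le\mathcal E(\pi,s)$.

Let $z(\mathbf c)=\Delta(\mathbf c)g_s(\mathbf c)/(1+\gamma)^{|S|}\in[0,1]$. By (A.5) and Hölder's inequality,
$$\Big(\frac{1-\gamma}{1+\gamma}\Big)^{|S|}g_s(\pi)\le\mathbb E_{\mathbf c\sim\pi}z\le\Big(\prod_{s'}\mathcal C_p(\pi,s')\Big)\big(\mathbb E_{\mathbf c\sim\beta}z\big)^{1-1/p},$$
and $\mathbb E_{\mathbf c\sim\beta}z\le g_s(\beta)$. Finally, (1) and $Q^\pi(s,\mu)\ge Q^\pi(s,\underline\pi)$ give
$$J(\pi)-J(\mu)\le(1-\gamma)^{-2}\max_sg_s(\pi).$$
Theorem 4.2(b) completes the proof. The versions in expectation follow in the same way from Theorem 4.2(c).

**Proof of (4).** Let $B_i=\max_b|\pi^i(b)/\beta^i(b)-1|$. The inequality $x\le e^{x-1}$ and Hoeffding's lemma give $\beta^i((\pi^i/\beta^i)^p)\le e^{p^2B_i^2/2}$. Hence $\mathcal C_p\le e^{pB^2/2}$. Also $\mathrm{KL}\le\sum_iD_{CQL}(\pi^i,\beta^i)\le B^2$. Take $p=\sqrt{2\log\eta}/B$ in the definition of $\mathcal E$. ∎

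### A.5 Proof of Theorem 5.1

**Upper bound.** By Theorem 4.2(a) and Lemma A.2, the expected regret against $\pi$ is at most $\mathcal E(\pi,s)+C/\sqrt T$. For fixed $\epsilon$, $T$ has order $N/\log N$ and $\eta_{\max}$ has order $\sqrt N/(\log N)^2$. Since $2\log\eta_{\max}\le\log N$, the bound follows from (4).

**Lower bound.** Let $t^2=\log N+2\log\log N$, and let $\bar\Phi$ be the standard Gaussian upper tail. Draw $\sigma$ uniformly from $\{\pm1\}^n$. Let the reward be Bernoulli with mean
$$\tfrac12+\tfrac12\mathbf 1\{\sigma\cdot\mathbf a>t\sqrt n\}.$$
This game is monotone. For $n\ge B^2$, the policy $\pi^i(\sigma_i)=(1+B/\sqrt n)/2$ has $B(\pi)=B$. As $n\to\infty$, it crosses the threshold with probability tending to $\bar\Phi(t-B)$.

Let $\hat{\mathbf a}$ be drawn from the learner's output. Put $y_j=2r_j-1$, $z_j=\sigma\cdot\mathbf a_j/\sqrt n$ and $\hat z=\sigma\cdot\hat{\mathbf a}/\sqrt n$. Given the data, $\hat{\mathbf a}$ is independent of $\sigma$. Therefore
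$$\mathbb P(\hat z>t)\le2^{-N}\sum_{y\in\{\pm1\}^N}\mathbb E_{\mathbf a_{1:N}}\max_{\hat{\mathbf a}}\mathbb E_\sigma\Big[\mathbf 1\{\hat z>t\}\prod_j\big(1+y_j\mathbf 1\{z_j>t\}\big)\Big].\tag{A.6}$$

Fix $N$ and let $n\to\infty$. The Gram matrix of the vectors $\mathbf a_j/\sqrt n$ tends to the identity in probability. Take any sequence of data along which it does so, and any choices of $\hat{\mathbf a}$. Pass to a subsequence on which $\hat{\mathbf a}\cdot\mathbf a_j/n\to w_j$ for every $j$. Then $|w|\le1$.

By the Lindeberg central limit theorem, $(z_1,\dots,z_N,\hat z)$ converges in law to a centered Gaussian vector $(Z,\hat Z)$. Its coordinates have variance one, the $Z_j$ are independent, and $\operatorname{Cov}(\hat Z,Z_j)=w_j$. The integrand in (A.6) is bounded and almost surely continuous under this law.

Use $\mathbf 1\{\hat Z>t\}\le e^{-t^2/2}e^{t\hat Z-t^2/2}$. The last factor is a change of measure that shifts each $Z_j$ by $tw_j$. The limiting inner expectation is thus at most
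$$e^{-t^2/2}\prod_j\big(1+y_j\bar\Phi(t-tw_j)\big)\le e^{-t^2/2}e^{2\Lambda}\prod_j\big(1+y_j\bar\Phi(t)\big),$$
where $\Lambda=\sum_j|\bar\Phi(t-tw_j)-\bar\Phi(t)|$. We bound $\Lambda$ uniformly over $|w|\le1$.

- Indices with $|w_j|\le t^{-2}$ contribute at most $Cte^{-t^2/2}\sum_j|w_j|\le Cte^{-t^2/2}\sqrt N\le C$.
- At most $t^4$ indices have $t^{-2}<|w_j|\le1/2$. Each contributes at most $\bar\Phi(t/2)\le e^{-t^2/8}$.
- At most three indices have $|w_j|>1/2$. Each contributes at most 1.

So $\Lambda\le C$. The product $\prod_j(1+y_j\bar\Phi(t))$ averages to one over $y$. Hence the right side of (A.6), which does not depend on the learner, has limit superior at most $Ce^{-t^2/2}$. It follows that
$$\mathfrak R(N)\ge\tfrac12\big(\bar\Phi(t-B)-Ce^{-t^2/2}\big).$$
For large $N$, Mills' ratio bounds this below by $c_B\,t^{-1}e^{Bt}e^{-t^2/2}$ with $c_B>0$. Finally, $e^{-t^2/2}=1/(\sqrt N\log N)$ and $\sqrt{\log N}\le t\le2\sqrt{\log N}$. ∎

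### A.6 Proof of Theorem 5.2

**Part (a).** Split the agents into two halves. Draw $i$ uniformly from the first half, $j$ uniformly from the second, and a uniform sign $\sigma$. The reward is Bernoulli with mean $\frac12+\frac14\sigma a^ia^j$. Fixing the actions of agents $i$ and $j$ suitably gives return $3/4$, with $D_{CQL}=3$.

For $I\subseteq\{1,\dots,N\}$, let $\mathbf a_I$ be the coordinatewise product of the $\mathbf a_k$ with $k\in I$. Let $y_I=\prod_{k\in I}y_k$, where $y_k=2r_k-1$. Write $\langle\cdot,\cdot\rangle_1$ and $\langle\cdot,\cdot\rangle_2$ for the normalized inner products on the two halves. Expanding the likelihood $2^{-N}\prod_k(1+\frac12y_k\sigma a^i_ka^j_k)$ gives
$$\mathbb E[\sigma\hat a^i\hat a^j]=2^{-N}\sum_y\mathbb E\sum_{|I|\text{ odd}}2^{-|I|}y_I\langle\hat{\mathbf a},\mathbf a_I\rangle_1\langle\hat{\mathbf a},\mathbf a_I\rangle_2 .$$
On the right, the $\mathbf a_k$ are uniform and the learner is run on $(\mathbf a_{1:N},y)$.

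As $n\to\infty$, the Gram matrices of the $\mathbf a_I$ on both halves tend to the identity in probability. By the Cauchy–Schwarz and Bessel inequalities, the right side is at most $\frac12+o(1)$, uniformly over learners. So $\mathbb EJ(\hat\pi)\le5/8+o(1)$.

**Parts (b) and (c).** The states are a root, two chains of $h$ states, a goal and an absorbing sink. Play starts at the root, where agent 1 selects a chain. At each chain state, the team either advances or falls to the sink. Completing a chain leads to the goal, which pays 1 and leads to the sink. Take $\gamma=1-1/(2h+2)$, so that $\gamma^{h+1}\ge1/2$.

One chain, chosen uniformly, is *controlled*: the team advances exactly when a hidden, uniformly chosen agent $j$ plays $+1$. In the other chain it advances with probability $1/2$. Each $Q^\beta(s,\cdot)$ depends on at most one agent, so the game is monotone.

The optimal policy selects the controlled chain and lets agent $j$ play $+1$ there. It can be chosen with $D_{CQL}\le1$ at every state. Selecting the wrong chain loses at least $\gamma^{h+1}(1-2^{-h})\ge3/8$.

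Let $\mathbb P_0$ be the law of the data when both chains use fair coins. Given the controlled chain, the likelihood ratio against $\mathbb P_0$ is
$$\frac1n\sum_{j=1}^n2^{Nh}\,\mathbf 1\{\text{agent } j\text{'s actions match all } Nh \text{ outcomes in that chain}\}.$$
Under $\mathbb P_0$ the summands are independent with mean one, so the ratio has variance at most $2^{Nh}/n\to0$. Every learner therefore selects the wrong chain with probability at least $\frac12-o(1)$. Taking $h=2$ proves (b).

For (c), add at the root a Bernoulli reward of mean $2^{-h}$ for selecting the controlled chain. Under every continuation policy, this choice is worth at least $2^{-h}$, while the other is worth $\gamma^{h+1}2^{-h}$. Advancing is always at least as good as falling. The game is therefore uniformly monotone.

If $N\le2^{h-2}$, the added reward appears in the data with probability at most $1/4$. So the learner still selects the wrong chain with probability at least $\frac14-o(1)$. Its expected regret is at least $3/32-o(1)$, which exceeds $1/16$ for large $n$. ∎
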